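# An Exact Analysis for Warm-Started Federated Learning under Markov Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**—Peng, Zhang, and Tang model concept drift in federated learning (FL) as a Markov chain, and they rank drift patterns by an upper bound on the Stationary Generalization Error. We ask how the patterns rank by the error itself. We answer this for warm-started FedAvg on least squares, where each concept has its own feature subspace. For whitened features, the error is exactly an effective conductance of the chain. For general features, it is determined up to their condition number. It follows that reversing time leaves the whitened error unchanged and that irreversibility never lowers it. For any two chains with the same stationary distribution, we find the exact range of the ratio of their errors over all concept families. In particular, random drift is always at least as harmful as a chain $P$ if and only if $\|2P-I\|\le1$. We also compute the least long-run test loss of any retraining rule whose updates lie in the span of the current features. Finally, we show that limited data and computation act as a geometric subsampling of the chain.

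**Index Terms**—Federated learning, concept drift, Markov chains, effective conductance.

## I. Introduction

A long-running FL system is retrained many times, usually starting from the deployed model. Peng, Zhang, and Tang [1] describe its environment by a Markov chain on finitely many data distributions, called concepts. They bound the steady-state performance by mutual information and KL divergence, and use the bound to compare periodic, gradual, and random drift. They identify the random pattern as the most harmful when drift is severe.

An order between upper bounds need not be an order between errors. The experiments in [1] already show a discrepancy between the gradual and periodic patterns [1, Observation 3]. The warm start makes the true error hard to compute. If a concept determines only part of the model, the remainder is inherited from earlier training, so the deployed model depends on the entire history of the chain. We study this effect in the standard linear model of continual learning [3] and ask three questions.

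**Question 1 (Exact Error).** What is the Stationary Generalization Error of warm-started FedAvg under a given chain?

We do not need the stationary law of the model to answer this. Its conditional mean given the current concept solves a boundary value problem on the chain, and the error is the energy of that solution.

**Question 2 (Ranking of Patterns).** When is one drift pattern more harmful than another, whatever the concepts are, and by what factor?

The comparison ranges over all arrangements of affine subspaces in all dimensions. We reduce it exactly to a one-parameter problem about $D\times D$ matrices, where $D$ is the number of concepts.

**Question 3 (Algorithm Design and Cost).** How much of the error can be removed by a better optimizer, more rounds, or more clients?

Our contributions are the following.

- *Exact error.* The error equals $\tau_2\Lambda(P)$, where $\tau_2$ is the fraction of time spent retraining and $\Lambda(P)$ is a vector-valued conductance (Theorem 1).
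- *Complete comparison.* We determine the range of $\Lambda(P_1)/\Lambda(P_2)$ for every pair of chains with a common stationary distribution, reversible or not (Theorem 2). For the three patterns of [1], the ranges and thresholds have closed forms.
- *Optimal retraining.* We find the exact optimum over all rules that update within the span of the current features. Even with full knowledge of the environment, such a rule cannot beat FedAvg by more than a factor $1/(1-\tau_2)$ (Theorem 3).
- *Finite resources.* For rotation-invariant features, we give an exact test loss for any numbers of clients, samples, local steps, and rounds (Theorem 4).

Section II discusses earlier work, and Section III sets up the model. Section IV treats the error, the ranking, and the optimal rule. Section V treats resources, Section VI works out examples, and Section VII concludes. Proofs are in the appendices.

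## II. Related Work

### A. Concept Drift in Centralized Machine Learning

Evron *et al.* [3] analyze continual linear regression as a sequence of projections under cyclic and random task orders. Their tasks share a solution, so the stationary error is zero. Lin *et al.* [4] allow different solutions and obtain exact formulas, but all their tasks have the same isotropic features. We allow both the solutions and the feature subspaces to change.

For inconsistent linear systems, cyclic projections approach a limit cycle [5], and independent random projections stay near the least-squares solution [6]. Baillon *et al.* [7] show that the limit cycles for three or more convex sets admit no characterization as minimizers of a fixed functional. For affine sets, we obtain a minimum principle under reversible drift and a saddle-point principle in general.

In adaptive filtering, steady-state errors are derived from energy conservation, usually under independence assumptions [8]. We use the same energy balance. Yin and Krishnamurthy [9] estimate the tracking error for a slowly switching Markov parameter. Two special cases of our results are essentially known in this area. Independent drift costs twice the best static loss, which is the usual misadjustment at unit step size. No drift costs more than four times that loss, which follows from $H^\infty$ optimality [10]. We know of no earlier exact identity or sharp comparison for general chains and concept-dependent subspaces.

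### B. Concept Drift in FL

The bound in [1] builds on the per-client bounds of Barnes *et al.* [11]. Kavian *et al.* [12] study the generalization gap of streaming FL with Markovian data. Dorn *et al.* [13] give upper and lower tracking bounds in terms of client drift rates. Our concern is the exact dependence of the error on the transition matrix.

### C. Potential Theory of Markov Chains

For scalar boundary values, the conductance (or capacity) of a nonreversible chain has a saddle-point formula. It is invariant under time reversal and dominates the conductance of the symmetrized chain [14], [15]. It also equals a rate of transitions between two sets [16]. Theorem 1 extends that last identity to affine constraints, and our saddle-point argument adapts the scalar one. Monotonicity in the antisymmetric part is familiar from effective diffusivity [17]. For reversible chains, our ranking reduces to the comparison of Dirichlet forms that underlies Peskun's ordering [18]. The convexification step in Theorem 2 is in the spirit of performance estimation [19].

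## III. System Model

### A. FL System under Concept Drift

*1) Time-varying data distribution.* The concept in slot $t$ is $X_t\in\mathcal D=\{0,\dots,D-1\}$, with $D\ge2$. The process $(X_t)$ is a stationary irreducible Markov chain with transition matrix $P$ and distribution $\mu$. Let $\mathcal F_t$ contain the concepts, data, and algorithmic randomness up to slot $t$. Drift is exogenous, meaning that $\Pr(X_{t+1}=y\mid\mathcal F_t)=P(X_t,y)$.

Under concept $x$, a sample is a feature vector $\phi\in\mathbb R^d$ with label $\langle\theta_x,\phi\rangle$. Label noise is added in Section V. The $K$ clients may have different feature distributions. Let $H_x$ be the average of their second-moment matrices, $V_x$ its range, and $\Pi_x$ the orthogonal projector onto $V_x$. We take $\theta_x\in V_x$. The population risk is

$$L_x(w)=\langle w-\theta_x,H_x(w-\theta_x)\rangle ,$$

and it vanishes on the affine space $C_x=\theta_x+V_x^\perp$. We call $(C_x)_{x\in\mathcal D}$ a *concept family*. It is *inconsistent* if $\bigcap_xC_x=\emptyset$. Directions orthogonal to every $V_x$ play no role, so we assume $\sum_xV_x=\mathbb R^d$.

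**Assumption 1 (Whitened Features).** $H_x=\Pi_x$, so that $L_x(w)=\operatorname{dist}(w,C_x)^2$.

This assumption is in force unless stated otherwise. If instead the nonzero eigenvalues of all $H_x$ lie in $[h_-,h_+]$, then $L_x$ lies between $h_-$ and $h_+$ times the squared distance. The error in Theorem 1 and the optimum in Theorem 3 then hold up to these factors.

*2) FL process in one time slot.* Each client draws $N$ fresh samples. Starting from $w_{t-1}$, FedAvg [2] runs $R$ rounds of $E$ local gradient steps. Let $\hat H_k$ be the empirical second-moment matrix of client $k$, and let the step size satisfy $\eta\hat H_k\preceq I$. One round multiplies $w-\theta_{X_t}$ by

$$F_t=\frac1K\sum_{k=1}^K(I-\eta\hat H_k)^E .$$

The new model is therefore

$$w_t=w_{t-1}-B_t(w_{t-1}-\theta_{X_t}),\qquad B_t=I-F_t^R. \tag{1}$$

We have $0\preceq F_t\preceq I$, and $F_t$ fixes exactly the vectors orthogonal to all sampled features. So $B_t$ tends to the projector onto their span as $R\to\infty$. *Full retraining* means that $R=\infty$ and the pooled features span $V_{X_t}$ almost surely. In that case

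$$w_t=(I-\Pi_{X_t})w_{t-1}+\theta_{X_t}, \tag{2}$$

which is the projection of $w_{t-1}$ onto $C_{X_t}$.

**Lemma 1 (Steady State).** Consider (1) with an additional term $\zeta_t$ on the right. Suppose the law of $(B_t,\zeta_t)$ given $\mathcal F_{t-1}$ and $X_t$ depends only on $X_t$. Suppose also that $0\preceq B_t\preceq\Pi_{X_t}$, that $\mathbb E[B_t\mid X_t]\succeq\rho\Pi_{X_t}$ for some $\rho>0$, and that $\mathbb E\|\zeta_t\|^2<\infty$. Then there is a stationary, adapted, square-integrable solution. Every solution with a square-integrable $\mathcal F_0$-measurable start approaches it exponentially fast in $L^2$.

The proof is in Appendix A.

### B. Performance Metric

Following [1], the model $w_t$ serves the concept it was trained on for a fraction $\tau_1\in(0,1)$ of a slot (stage I). It serves the next concept for the remaining fraction $\tau_2=1-\tau_1$, while retraining runs (stage II). In steady state, put

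$$L_{\rm I}=\mathbb EL_{X_t}(w_t),\qquad L_{\rm II}=\mathbb EL_{X_{t+1}}(w_t).$$

**Definition 1 (Stationary Generalization Error [1]).** Let $\hat L_t$ be the empirical risk on the data of slot $t$. Then

$$\overline G=\tau_1L_{\rm I}+\tau_2L_{\rm II}-\mathbb E\hat L_t(w_t).$$

This is the metric of [1] with weight $\alpha=1$ on the current data. That paper also permits training on the previous dataset, which we do not analyze.

## IV. Computing the Stationary Generalization Error via Drift Conductance

### A. Exact Value of the Stationary Generalization Error

For $f,g:\mathcal D\to\mathbb R^d$, let $\langle f,g\rangle_\mu=\sum_x\mu(x)\langle f(x),g(x)\rangle$. The adjoint $P^*$ is the transition matrix of the time-reversed chain. Define

$$\mathcal E(f,g)=\langle(I-P)f,g\rangle_\mu=\mathbb E\langle f(X_1),g(X_1)-g(X_0)\rangle .$$

This form vanishes if either argument is constant. Also, $2\mathcal E(f,f)=\mathbb E\|f(X_1)-f(X_0)\|^2$. Let

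$$\mathcal C=\{u:u(x)\in C_x\ \forall x\},\qquad \mathcal N=\{f:f(x)\perp V_x\ \forall x\}.$$

If $f\in\mathcal N$ and $\mathcal E(f,f)=0$, then $f$ is a constant orthogonal to every $V_x$, so $f=0$. Hence there are unique $m,m^*\in\mathcal C$ with

$$\mathcal E(f,m)=0=\mathcal E(m^*,f)\qquad\text{for all }f\in\mathcal N. \tag{3}$$

**Definition 2 (Drift Conductance).** $\Lambda(P)=2\mathcal E(m,m)=\mathbb E\|m(X_1)-m(X_0)\|^2$.

To explain the name, take $d=1$. Let $C_x=\{1\}$ on one set of states, $C_x=\{0\}$ on another, and $C_x=\mathbb R$ elsewhere. Then $\Lambda(P)$ is twice the effective conductance between the two sets. In general, $\Lambda(P)>0$ exactly when the family is inconsistent.

**Theorem 1 (Exact Stationary Generalization Error).** Under full retraining, $\mathbb E[w_t\mid X_t=x]=m(x)$ and

$$\overline G=\tau_2L_{\rm II}=\tau_2\Lambda(P).$$

Moreover,

$$\Lambda(P)=2\min_{u\in\mathcal C}\max_{f\in\mathcal N}\mathcal E(u+f,u-f). \tag{4}$$

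The proof is in Appendix B. The model $w_t$ generally fluctuates around $m(X_t)$, yet its mean squared step is exactly that of $m(X_t)$.

**Corollary 1 (Structure of the Error).**

1. $\Lambda(P^*)=\Lambda(P)$.
2. If $P$ is reversible, then $\Lambda(P)=\min_{u\in\mathcal C}\mathbb E\|u(X_1)-u(X_0)\|^2$.
3. For $|\beta|\le1$, let $P_\beta=\frac{1+\beta}2P+\frac{1-\beta}2P^*$. Then $\Lambda(P_\beta)$ is a nondecreasing concave function of $\beta^2$.
4. $\Lambda(pI+(1-p)P)=(1-p)\Lambda(P)$ for $0\le p<1$.

By item 2, under reversible drift FedAvg moves exactly as much as the best lookup table of solutions, although it does not know the chain. By item 3, giving the drift a preferred direction never lowers the error.

### B. Comparison between Arbitrary Chains

Let $P_1$ and $P_2$ be irreducible with the same stationary distribution $\mu$. Put $A_i=I-P_i$ and $S_i=(A_i+A_i^*)/2$. Each $S_i$ is positive definite on the real functions of $\mu$-mean zero. On that space, define the operator norm

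$$\Gamma(\lambda)=\big\|S_2^{-1/2}(A_1+\lambda A_2)S_1^{-1/2}\big\|,\qquad\lambda\in\mathbb R .$$

**Theorem 2 (Exact Comparison).** Let the concept family range over all inconsistent families in all dimensions. The closure of the set of ratios $\Lambda(P_1)/\Lambda(P_2)$ is the interval

$$\{\sigma^2:\ \sigma>0,\ \ |\sigma+\lambda/\sigma|\le\Gamma(\lambda)\ \text{ for all }\lambda\in\mathbb R\}. \tag{5}$$

In particular,

$$\sup\frac{\Lambda(P_1)}{\Lambda(P_2)}=\inf_{\lambda\in\mathbb R}\frac14\Big(\Gamma(\lambda)+\sqrt{\Gamma(\lambda)^2-4\lambda}\Big)^2. \tag{6}$$

Families with $d\le4$ already give the whole closure.

The proof is in Appendix C. Thus $P_1$ is no more harmful than $P_2$ for every family exactly when (6) is at most one.

Let $P_{\rm r}$ be the chain that draws concepts independently from $\mu$. Let $\Omega=\min_w\sum_x\mu(x)L_x(w)$ be the loss of the best static model. With $u$ ranging over nonzero real functions of mean zero, set

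$$\gamma=\min_u\frac{\mathcal E(u,u)}{\|u\|_\mu^2},\qquad\kappa=\max_u\frac{\|(I-P)u\|_\mu^2}{\mathcal E(u,u)}.$$

**Corollary 2 (Comparison with Random Drift).** We have $\Lambda(P_{\rm r})=2\Omega$. The closure of the set of ratios $\Lambda(P)/\Lambda(P_{\rm r})$ is $[\gamma,\kappa]$, and $\kappa\le2$. The inequality $\Lambda(P)\le\Lambda(P_{\rm r})$ holds for every family if and only if $\|2P-I\|_{L^2(\mu)}\le1$.

### C. Case Studies: Three Concept Drift Patterns

Let $D\ge3$ and $0\le p<1$, and let $U$ be the cyclic shift of $\mathcal D$. The patterns of [1] are:

- periodic, $P_{\rm p}=pI+(1-p)U$;
- gradual, $P_{\rm g}=pU+(1-p)U^{-1}$;
- random, $P_{\rm r}$ with $\mu$ uniform.

Write $\Lambda_{\rm p},\Lambda_{\rm g},\Lambda_{\rm r}$ for their conductances, and put $s=\sin^2(\pi/D)$ and $b=(2p-1)^2$. By Corollary 1, $\Lambda_{\rm p}=(1-p)\Lambda(U)$ for every family. The gradual error is symmetric about $p=1/2$ and is smallest there.

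**Corollary 3 (Sharp Ranges for the Three Patterns).** Over all inconsistent families, the ratios have the following ranges.

| Ratio | Infimum | Supremum |
|---|---|---|
| $\Lambda_{\rm p}/\Lambda_{\rm r}$ | $2(1-p)s$ | $2(1-p)$ |
| $\Lambda_{\rm g}/\Lambda_{\rm r}$ | $2s$ | $2$ for even $D$; $\ 2-2(1-b)\sin^2\frac{\pi}{2D}$ for odd $D$ |
| $\Lambda_{\rm g}/\Lambda_{\rm p}$ | $\dfrac{s+b(1-s)}{1-p}$ | $\dfrac1{1-p}$ |

**Proposition 1 (Thresholds).**

1. $\Lambda_{\rm p}\le\Lambda_{\rm r}$ for every family if and only if $p\ge1/2$.
2. $\Lambda_{\rm p}\le\Lambda_{\rm g}$ for every family if and only if $p=0$ or $p\ge1-1/(4\cos^2(\pi/D))$.
3. For every $p>0$, some family has $\Lambda_{\rm p}<\Lambda_{\rm g}$.

Corollaries 2 and 3 and Proposition 1 are proved in Appendix D.

Proposition 1 of [1] orders the upper bounds as random, then periodic, then gradual when $p$ is small. Its random pattern has $p=1/D$, whereas we fix the concepts and vary only the chain. For the true error at small $p>0$, each of the two inequalities fails on some family. Random drift is guaranteed to be at least as harmful as periodic drift only for $p\ge1/2$.

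### D. Algorithm Design

We now ask whether another optimizer can avoid the conductance.

**Definition 3 (Span Rule).** A span rule is an adapted sequence $(w_t)_{t\ge0}$ with $\mathbb E\|w_0\|^2<\infty$ and $w_t-w_{t-1}\in V_{X_t}$ for $t\ge1$.

The class contains FedAvg and FedProx with any minibatches, client sampling, scalar step sizes, and stopping rules. It allows momentum that is reset in each slot. A span rule may also be nonlinear, remember the whole past, and know $P$ and every concept. Restarts, weight decay, replay, and coordinatewise step sizes generally leave the class.

Put $q=(I-P)m^*$. By (3), $q(x)\in V_x$ for every $x$.

**Theorem 3 (Optimal Span Rule).** Every span rule satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\tau_1L_{X_t}(w_t)+\tau_2L_{X_{t+1}}(w_t)\big]\ \ge\ L^\star:=\tau_2\Lambda(P)-\tau_2^2\|q\|_\mu^2 .$$

The average converges to $L^\star$ for the rule

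$$w_t=(I-\Pi_{X_t})w_{t-1}+\theta_{X_t}-\tau_2\,q(X_t). \tag{7}$$

Furthermore, $\tau_1\tau_2\Lambda(P)\le L^\star\le\tau_2\Lambda(P)$.

The proof is in Appendix E. Rule (7) is full retraining on labels shifted by $-\tau_2\langle q(X_t),\phi\rangle$, so it requires knowledge of $q$. Ordinary full retraining has average test loss $\tau_2\Lambda(P)$, which is at most $L^\star/\tau_1$. This factor is attained when $P=U$, because then $\|q\|_\mu^2=\Lambda(P)$. Up to this factor, $\Lambda(P)$ therefore measures the difficulty of the drift for the entire class.

## V. Tradeoffs between System Performance and Cost

Under full retraining, $\overline G$ is linear in $\tau_2$. The allocation of processing capacity in [1, Section V] thus applies to the true error, with slope $\Lambda(P)$ and intercept zero. We now fix $\tau_2$ and vary the data and computation.

Suppose every $V_x$ has dimension $r$, every client's features are uniform on the sphere of radius $\sqrt r$ in $V_x$, and $\eta\le1/r$. By rotation invariance, there are constants $0<\rho'\le\rho\le1$ with

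$$\mathbb E[B_t\mid X_t]=\rho\,\Pi_{X_t},\qquad\mathbb E[B_t^2\mid X_t]=\rho'\,\Pi_{X_t}.$$

They depend only on $r,K,N,E,R$, and $\eta$.

We also allow independent centered label noise, in which case $L_x$ denotes the excess risk. FedAvg is affine in the labels, so the noise adds to (1) a term $\zeta_t\in V_{X_t}$ with mean zero given the features and the past. Assume $\nu=\mathbb E\|\zeta_t\|^2<\infty$, and define

$$P^{(\rho)}=\sum_{j\ge1}\rho(1-\rho)^{j-1}P^j .$$

**Theorem 4 (Finite Resources).** In steady state,

$$L_{\rm II}=\frac{\rho\,\Lambda(P^{(\rho)})+\nu}{2\rho-\rho'},\qquad L_{\rm I}=(1-2\rho+\rho')L_{\rm II}+\nu .$$

**Corollary 4 (Number of Clients).** Without label noise and with $R=\infty$,

$$\overline G=(1-\tau_1\rho)\,\Lambda(P^{(\rho)}),\qquad\rho=\min\{KN/r,1\}.$$

If $P$ is reversible with nonnegative eigenvalues, then $\overline G$ is nonincreasing in $K$. If $P=U$, $D\ge3$, and $\tau_1<1/2$, there is a family for which $\overline G$ strictly increases with $K$ while $KN\le r$.

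Both results are proved in Appendix F. A system with limited resources behaves like a fully retrained system that sees the chain at geometric times. Once $KN\ge r$, further clients leave the noiseless error unchanged.

This saturation conflicts with the factor $1/K$ in [1, Theorem 1], which cannot hold for the drift terms. To see this under the hypotheses of that theorem, take $d=1$, $\phi=1$, and Bernoulli labels with distinct means $\theta_x\in(0,1)$. FedAvg run to convergence returns the pooled sample mean, and direct computation gives

$$\overline G=\tau_2\,\mathbb E(\theta_{X_1}-\theta_{X_0})^2+\frac{2\,\mathbb E[\theta_{X_0}(1-\theta_{X_0})]}{KN}.$$

The loss is a bounded Bregman divergence and all information terms are bounded, so the bound in [1] would be $O(1/K)$. The factor originates in [11], where the training and test distributions coincide. None of our proofs uses that bound.

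## VI. Examples

Identify $\mathbb R^2$ with $\mathbb C$, let $D\ge3$, and put $\theta_x=e^{2\pi ix/D}$. Consider two families with these same parameters:

- the *point family*, with $V_x=\mathbb R^2$;
- the *line family*, with $V_x=\mathbb R\theta_x$, so that $C_x$ is tangent to the unit circle.

For any translation-invariant chain, $(I-P^*)\theta=\ell\theta$ for some $\ell\in\mathbb C$.

The point family has $m=\theta$, so $\Lambda=2\operatorname{Re}\ell$. For the line family, $m=(\bar\ell/\operatorname{Re}\ell)\,\theta$ lies in $\mathcal C$ and satisfies $((I-P^*)m)(x)\in V_x$. It therefore solves (3), and

$$\Lambda=\frac{2|\ell|^2}{\operatorname{Re}\ell}=\frac{2}{\operatorname{Re}(1/\ell)}. \tag{8}$$

The table gives the resulting values. The numbers in parentheses are for $D=10$ and $p=0.2$.

| Family | $\Lambda_{\rm p}$ | $\Lambda_{\rm g}$ | $\Lambda_{\rm r}$ |
|---|---|---|---|
| Point | $4(1-p)s$ (0.31) | $4s$ (0.38) | $2$ |
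| Line | $4(1-p)$ (3.20) | $4(s+b(1-s))$ (1.68) | $2$ |

**Observation 1 (Feature Subspaces Decide the Ranking).** The two families have the same parameters $\theta_x$ and the same best static loss $\Omega=1$. At the displayed values, periodic drift is the mildest pattern for one family and the most harmful for the other.

**Observation 2 (The Span Condition Is Needed).** For the line family under periodic drift, restarting from zero in each slot gives $w_t=\theta_{X_t}$. Then $L_{\rm I}=0$ and $L_{\rm II}=4(1-p)s^2$. For large $D$, this is far below the bound $4\tau_1\tau_2(1-p)$ that Theorem 3 imposes on span rules.

## VII. Conclusion

For warm-started least-squares FL with whitened features, the Stationary Generalization Error is a conductance of the drift chain. This identity gives a complete comparison of Markov drift patterns, the optimal span rule, and an exact account of finite resources. The proofs use the quadratic loss and the affine solution sets. Exact results for anisotropic features, for replay of earlier data, and for nonlinear models remain open.

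## Appendix A: Proof of Lemma 1

Put $M_t=I-B_t$. Since $M_t^2\preceq I-B_t$, every fixed $z$ satisfies

$$\mathbb E[\|M_tz\|^2\mid X_t]\le\|z\|^2-\rho\|\Pi_{X_t}z\|^2 .$$

Condition on a path $x_1,\dots,x_T$ that visits every state, and suppose $\mathbb E\|M_T\cdots M_1z\|^2=\|z\|^2$. Then $\Pi_{x_1}z=0$, so $M_1z=z$. Repeating the argument gives $\Pi_{x_j}z=0$ for all $j$, and hence $z=0$.

For some fixed $T$, such a path has positive probability from every starting state. Compactness of the unit sphere gives $c\in(0,1)$ with $\mathbb E[\|M_T\cdots M_1z\|^2\mid\mathcal F_0]\le c\|z\|^2$. By iteration, for $\mathcal F_j$-measurable $z$,

$$\mathbb E\|M_t\cdots M_{j+1}z\|^2\le c^{\lfloor(t-j)/T\rfloor}\,\mathbb E\|z\|^2 .$$

So $w_t=\sum_{j\le t}M_t\cdots M_{j+1}(B_j\theta_{X_j}+\zeta_j)$ converges in $L^2$ and is a stationary solution. The same estimate applies to the difference of two solutions. ∎

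## Appendix B: Proofs of Theorem 1 and Corollary 1

Let $\bar w(x)=\mathbb E[w_t\mid X_t=x]$ and $\Delta=w_1-w_0$. By (2), $\bar w\in\mathcal C$ and $\Delta\in V_{X_1}$. The Markov property gives $\mathbb E[w_0\mid X_0,X_1]=\bar w(X_0)$. Hence, for every $f$,

$$\mathbb E\langle f(X_1),\Delta\rangle=\mathcal E(f,\bar w).$$

The left side vanishes for $f\in\mathcal N$, so $\bar w=m$.

Both $w_1$ and $m(X_1)$ lie in $C_{X_1}$, so their difference is orthogonal to $\Delta$. Using $\mathbb E\|w_1\|^2=\mathbb E\|w_0\|^2$, we get

$$L_{\rm II}=\mathbb E\|\Delta\|^2=2\,\mathbb E\langle w_1,\Delta\rangle=2\,\mathbb E\langle m(X_1),\Delta\rangle=2\mathcal E(m,m).$$

Both $L_{\rm I}$ and the empirical risk are zero, which gives the formula for $\overline G$.

For $u,v\in\mathcal C$, equation (3) yields

$$\mathcal E(u,v)=\mathcal E(m^*,m)+\mathcal E(u-m^*,v-m). \tag{9}$$

Taking $u=v=m$ and then $u=v=m^*$ shows that

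$$\mathcal E(m,m)=\mathcal E(m^*,m)=\mathcal E(m^*,m^*)=\Lambda(P)/2. \tag{10}$$

For any $u\in\mathcal C$, the choice $f=u-m$ gives $\mathcal E(u+f,u-f)=\Lambda(P)/2$ by (9). For $u=(m+m^*)/2$ and any $f\in\mathcal N$, equation (9) gives

$$\mathcal E(u+f,u-f)=\Lambda(P)/2-\mathcal E(g,g),\qquad g=f+(m-m^*)/2 .$$

These two facts prove (4).

For the corollary, replacing $P$ by $P^*$ transposes $\mathcal E$ and exchanges $m$ with $m^*$. So (10) proves item 1. Now split $\mathcal E=\mathcal E_{\rm s}+\mathcal E_{\rm a}$ into symmetric and antisymmetric parts. The form of $P_\beta$ is $\mathcal E_{\rm s}+\beta\mathcal E_{\rm a}$. Expanding (4) and rescaling $f$ by $\beta$ gives

$$\tfrac12\Lambda(P_\beta)=\min_{u\in\mathcal C}\Big[\mathcal E_{\rm s}(u,u)+\beta^2\max_{f\in\mathcal N}\big(2\mathcal E_{\rm a}(f,u)-\mathcal E_{\rm s}(f,f)\big)\Big].$$

The inner maximum is nonnegative. The right side is thus a minimum of nondecreasing affine functions of $\beta^2$, which proves item 3. Setting $\beta=0$ proves item 2. In item 4, the form is multiplied by $1-p$ and $m$ is unchanged. ∎

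## Appendix C: Proof of Theorem 2

Write $\mathcal E_i$ and $\Lambda_i$ for the form and the conductance of $P_i$.

*Step 1: Necessity.* Let $u$ be the function $m^*$ of $P_1$, and let $v$ be the function $m$ of $P_2$. Since $u-v\in\mathcal N$, equations (3) and (10) give

$$\mathcal E_1(u,v)=\mathcal E_1(u,u)=\Lambda_1/2,\qquad\mathcal E_2(u,v)=\mathcal E_2(v,v)=\Lambda_2/2 .$$

Subtract the means of $u$ and $v$, apply the definition of $\Gamma$ in each coordinate, and use Cauchy–Schwarz. This yields

$$|\Lambda_1+\lambda\Lambda_2|=2\,|\langle(A_1+\lambda A_2)u,v\rangle_\mu|\le\Gamma(\lambda)\sqrt{\Lambda_1\Lambda_2}.$$

Thus $\sigma=\sqrt{\Lambda_1/\Lambda_2}$ satisfies the inequalities in (5).

*Step 2: Two functions with a prescribed ratio.* Let $\mathcal K\subset\mathbb R^2$ be the convex hull of the points $(\mathcal E_1(u,v),\mathcal E_2(u,v))$, where $u$ and $v$ are real, have mean zero, and satisfy $\mathcal E_1(u,u)=\mathcal E_2(v,v)=1$. The set $\mathcal K$ is compact and symmetric. Its support function in direction $(1,\lambda)$ is $\Gamma(\lambda)$. Nonzero multiples of these directions are dense in $\mathbb R^2$. Hence $\sigma$ satisfies the inequalities in (5) exactly when $(\sigma,1/\sigma)\in\mathcal K$.

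Fix such a $\sigma$. By Carathéodory's theorem, $(\sigma,1/\sigma)$ is a convex combination of three generating points, with weights $c_j$ and functions $u_j,v_j$. Define the $\mathbb R^3$-valued functions $u=(\sigma\sqrt{c_j}\,u_j)_{j\le3}$ and $v=(\sqrt{c_j}\,v_j)_{j\le3}$. They satisfy

$$\mathcal E_1(u,v)=\mathcal E_1(u,u)=\sigma^2,\qquad\mathcal E_2(u,v)=\mathcal E_2(v,v)=1. \tag{11}$$

*Step 3: Realization by a concept family.* Put $\delta=u-v$, which has mean zero. If $\delta=0$, the family $C_x=\{u(x)\}$ has ratio $\sigma^2$. Otherwise $\delta$ is not constant. For $\varepsilon>0$, take the lines

$$C_x=\{(u(x)+\varepsilon\psi\,\delta(x),\ \psi):\psi\in\mathbb R\}\subset\mathbb R^4 .$$

They are not all parallel, so $\sum_xV_x=\mathbb R^4$.

An element of $\mathcal C$ corresponds to a function $\psi:\mathcal D\to\mathbb R$. Write $\psi=a/\varepsilon+\psi_0$, with $a\in\mathbb R$ and $\psi_0$ of mean zero. Neither form changes when a constant function is added to an argument. Up to constants, the elements of $\mathcal N$ and $\mathcal C$ are respectively

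$$J_\varepsilon(a,\psi_0)=\big((a+\varepsilon\psi_0)\delta,\ \psi_0\big)\qquad\text{and}\qquad(u,0)+J_\varepsilon(a,\psi_0).$$

In the coordinates $(a,\psi_0)$, the equations (3) are square linear systems whose coefficients are polynomials in $\varepsilon$. At $\varepsilon=0$, their quadratic forms are

$$a^2\mathcal E_i(\delta,\delta)+\mathcal E_i(\psi_0,\psi_0),$$

which are positive definite. The solutions and their energies are therefore continuous at $\varepsilon=0$.

By (11), $\mathcal E_1(u,\delta)=0$ and $\mathcal E_2(\delta,v)=0$. So at $\varepsilon=0$, the equation for $m^*$ under $P_1$ is solved by $(u,0)$, with $(a,\psi_0)=(0,0)$. The equation for $m$ under $P_2$ is solved by $(v,0)$, with $(a,\psi_0)=(-1,0)$. It follows that $\Lambda_1\to2\sigma^2$ and $\Lambda_2\to2$ as $\varepsilon\to0$. In particular, the family is inconsistent for small $\varepsilon$, and its ratio tends to $\sigma^2$.

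*Step 4: The endpoint.* Inconsistent families exist, so Step 1 shows that (5) is nonempty and that $\Gamma(\lambda)^2\ge4\lambda$. Put

$$\sigma_+(\lambda)=\tfrac12\big(\Gamma(\lambda)+\sqrt{\Gamma(\lambda)^2-4\lambda}\big).$$

For $\sigma>0$, solving the two quadratic inequalities shows that $|\sigma+\lambda/\sigma|\le\Gamma(\lambda)$ is equivalent to

$$|\lambda|/\sigma_+(\lambda)\le\sigma\le\sigma_+(\lambda).$$

The intersection of these intervals is compact and excludes zero, as $\lambda=0$ and $\lambda=1$ show. Its right endpoint is $\inf_\lambda\sigma_+(\lambda)$, which proves (6). ∎

## Appendix D: Proofs of Corollaries 2 and 3 and Proposition 1

*Corollary 2.* The form of $P_{\rm r}$ satisfies $\mathcal E_{\rm r}(u,u)=\min_{w\in\mathbb R^d}\|u-w\|_\mu^2$. Minimizing over $u\in\mathcal C$ and using Corollary 1, item 2, gives $\Lambda(P_{\rm r})=2\Omega$.

For the lower endpoint,

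$$\Lambda(P)=2\mathcal E(m,m)\ge2\gamma\,\mathcal E_{\rm r}(m,m)\ge\gamma\Lambda(P_{\rm r}).$$

Equality holds for $C_x=\{u(x)\}$, where $u$ attains $\gamma$.

For the upper endpoint, apply Theorem 2 with $P_1=P$ and $P_2=P_{\rm r}$. Here $A_2=S_2=I$ on mean-zero functions, so $\Gamma(0)^2=\kappa$ and every ratio is at most $\kappa$. Let $u$ attain $\kappa$ with $\mathcal E(u,u)=1$, and put $v=(I-P)u/\sqrt\kappa$. This pair generates the point $(\sqrt\kappa,1/\sqrt\kappa)$ of $\mathcal K$, so $\kappa$ belongs to (5).

The remaining claims follow from $\|Pu\|_\mu\le\|u\|_\mu$ and the identities

$$2\mathcal E(u,u)-\|(I-P)u\|_\mu^2=\|u\|_\mu^2-\|Pu\|_\mu^2, \tag{12}$$

$$4\big(\mathcal E(u,u)-\|(I-P)u\|_\mu^2\big)=\|u\|_\mu^2-\|(2P-I)u\|_\mu^2 .$$

*Corollary 3.* The three chains are diagonal in the Fourier basis. Let $\ell(\omega)$ be the eigenvalue of $I-P$ at frequency $\omega=2\pi j/D$, for $1\le j<D$. Then $\gamma=\min\operatorname{Re}\ell$ and $\kappa=\max|\ell|^2/\operatorname{Re}\ell$. For the periodic pattern,

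$$\operatorname{Re}\ell=(1-p)(1-\cos\omega),\qquad|\ell|^2/\operatorname{Re}\ell=2(1-p).$$

For the gradual pattern,

$$\operatorname{Re}\ell=1-\cos\omega,\qquad|\ell|^2/\operatorname{Re}\ell=2-(1-b)(1+\cos\omega).$$

Corollary 2 now gives the first two rows.

For the third row, let $\Lambda_0$ be the conductance of $(U+U^{-1})/2$. Corollary 1, item 3, gives

$$b\Lambda(U)+(1-b)\Lambda_0\le\Lambda_{\rm g}\le\Lambda(U).$$

The first two rows give $\Lambda_0\ge2s\Lambda_{\rm r}\ge s\Lambda(U)$. Dividing by $\Lambda_{\rm p}=(1-p)\Lambda(U)$ proves both bounds. The line and point families of Section VI attain the lower and upper bound, respectively.

*Proposition 1.* Items 1 and 3 are read from the table in Corollary 3. For item 2, note that $s+b(1-s)=1-4p(1-p)\cos^2(\pi/D)$. This is at least $1-p$ exactly under the stated condition. ∎

## Appendix E: Proof of Theorem 3

The proof completes a square, as in average-cost linear-quadratic control, with $m^*$ supplying the value function. Put

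$$c_t=\mathbb E\big[\tau_1L_{X_t}(w_t)+\tau_2L_{X_{t+1}}(w_t)\big].$$

We may assume that the limit inferior is finite, so every $c_t$ is finite. For a span rule,

$$\|w_{t+1}-w_t\|\le L_{X_{t+1}}(w_t)^{1/2}+L_{X_{t+1}}(w_{t+1})^{1/2}. \tag{13}$$

Hence every $w_t$ is square integrable.

*Step 1: A one-slot identity.* Define

$$e_t=\Pi_{X_t}(w_t-\theta_{X_t}),\qquad\Psi_t=\mathbb E\big\|(I-\Pi_{X_t})(w_t-m^*(X_t))\big\|^2 .$$

The update in slot $t+1$ preserves the component orthogonal to $V_{X_{t+1}}$. Therefore

$$\mathbb E\|w_t-m^*(X_{t+1})\|^2=\mathbb EL_{X_{t+1}}(w_t)+\Psi_{t+1}.$$

On the other hand, $\mathbb E[m^*(X_t)-m^*(X_{t+1})\mid\mathcal F_t]=q(X_t)\in V_{X_t}$. Expanding the same square around $m^*(X_t)$ and using (10) gives

$$\mathbb E\|w_t-m^*(X_{t+1})\|^2=\Psi_t+\mathbb E\|e_t\|^2+2\,\mathbb E\langle e_t,q(X_t)\rangle+\Lambda(P).$$

Since $L_{X_t}(w_t)=\|e_t\|^2$ and $\tau_1+\tau_2=1$, these combine to

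$$c_t=L^\star+\mathbb E\|e_t+\tau_2q(X_t)\|^2+\tau_2(\Psi_t-\Psi_{t+1}). \tag{14}$$

*Step 2: The boundary term.* We must rule out a gain from rapid growth of $\Psi_t$. Below, $C$ denotes constants independent of $t$.

Fix a state $y$. Given $\mathcal F_t$, the chain visits $y$ during slots $t,\dots,t+D-1$ with probability bounded below by a positive constant. If it visits at time $t+j$, then

$$\operatorname{dist}(w_t,C_y)\le\sum_{i<j}\|w_{t+i+1}-w_{t+i}\|+L_{X_{t+j}}(w_{t+j})^{1/2}.$$

The left side is $\mathcal F_t$-measurable. Squaring, taking expectations on this event, and using (13) gives

$$\mathbb E\operatorname{dist}(w_t,C_y)^2\le C\sum_{i<D}c_{t+i}.$$

Since $\sum_y\Pi_y$ is positive definite, $\|w\|^2\le C\big(1+\sum_y\operatorname{dist}(w,C_y)^2\big)$ for every $w$. Consequently,

$$\Psi_t\le C\Big(1+\sum_{i<D}c_{t+i}\Big).$$

Take $T\to\infty$ along a sequence attaining the limit inferior. Then $\sum_{t\le T-D}\Psi_t=O(T)$. Among the last $\lceil\sqrt T\rceil$ indices of this sum, some $T'$ has $\Psi_{T'}=O(\sqrt T)$. Summing (14) over $t<T'$ and using $c_t\ge0$ yields

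$$\sum_{t<T}c_t\ge T'L^\star-O(\sqrt T).$$

As $T'/T\to1$, the lower bound follows.

*Step 3: Attainment.* Under (7), $e_t=-\tau_2q(X_t)$ for $t\ge1$. Summing (14) and using $\Psi_T\ge0$ gives $\sum_{t<T}c_t\le TL^\star+O(1)$.

Finally, (12) and (10) give $\|q\|_\mu^2\le2\mathcal E(m^*,m^*)=\Lambda(P)$. This proves the last assertion. ∎

## Appendix F: Proofs of Theorem 4 and Corollary 4

Put $z_t=\Pi_{X_t}(w_{t-1}-\theta_{X_t})$, so that $L_{\rm II}=\mathbb E\|z_t\|^2$. The update is $\Delta_t=-B_tz_t+\zeta_t\in V_{X_t}$. Since the data of slot $t$ are fresh,

$$\mathbb E\|\Delta_t\|^2=\rho'L_{\rm II}+\nu,\qquad\mathbb E\langle z_t,\Delta_t\rangle=-\rho L_{\rm II}.$$

Expanding $L_{\rm I}=\mathbb E\|z_t+\Delta_t\|^2$ gives the formula for $L_{\rm I}$.

Stationarity gives $2\,\mathbb E\langle w_{t-1},\Delta_t\rangle+\mathbb E\|\Delta_t\|^2=0$. Because $\Pi_{X_t}w_{t-1}=\theta_{X_t}+z_t$, this becomes

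$$(2\rho-\rho')L_{\rm II}=2\,\mathbb E\langle\theta_{X_t},\Delta_t\rangle+\nu. \tag{15}$$

Let $\bar w(x)=\mathbb E[w_t\mid X_t=x]$, and define $u\in\mathcal C$ by

$$u(x)=\theta_x+(I-\Pi_x)(P^*\bar w)(x).$$

Conditioning the update on $X_t$ shows that

$$\mathbb E[\Delta_t\mid X_t=\cdot\,]=\bar w-P^*\bar w=\rho(u-P^*\bar w).$$

Hence $\bar w=\rho(I-(1-\rho)P^*)^{-1}u$, and so $P^*\bar w=(P^{(\rho)})^*u$. The function $u-(P^{(\rho)})^*u=u-P^*\bar w$ takes its value at $x$ in $V_x$. Thus $u$ is the function $m$ of the chain $P^{(\rho)}$. Since $u-\theta\in\mathcal N$,

$$2\,\mathbb E\langle\theta_{X_t},\Delta_t\rangle=2\rho\,\big\langle u,(I-(P^{(\rho)})^*)u\big\rangle_\mu=\rho\,\Lambda(P^{(\rho)}).$$

Substitution in (15) proves Theorem 4.

In Corollary 4, $B_t$ is almost surely a projector of rank $\min\{KN,r\}$. So $\rho'=\rho=\min\{KN/r,1\}$, and the empirical risk is zero. This gives the formula for $\overline G$.

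An eigenvalue $\lambda\ne1$ of $P$ gives the eigenvalue $(1-\lambda)/(1-\lambda+\rho\lambda)$ of $I-P^{(\rho)}$. For $\lambda\ge0$, this is nonincreasing in $\rho$. Corollary 1, item 2, then proves monotonicity in the reversible case.

For $P=U$, take the orthogonal sum of the line family and $r-1$ copies of it with $\theta_x=0$. The equations (3) decouple, and the added copies contribute nothing. Passing from $P$ to $P^{(\rho)}$ replaces $1/\ell$ in (8) by $1-\rho+\rho/\ell$. For $U$ we have $\operatorname{Re}(1/\ell)=1/2$. Therefore

$$\overline G=\frac{4(1-\tau_1\rho)}{2-\rho},$$

whose derivative in $\rho$ has the sign of $1-2\tau_1$. ∎
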